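# Optimal Coresets for DP-Means — the Price of Unbounded Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonparametric clustering may use any number of centers, and a coreset for it should preserve the cost of all such solutions. For DP-Means, the known constructions either cap the number of centers or have size exponential in the dimension. We remove both restrictions. Let $\kappa$ be the optimal cost divided by the penalty per center. We show that the worst-case size of an $\epsilon$-coreset for queries of arbitrary size is
$$\Theta\big(\kappa\,\epsilon^{-4}\log(1+\kappa\epsilon^2)\big)$$
for all small $\epsilon$ and all $\kappa\ge\log^3(1/\epsilon)$, and that a simple sampling algorithm attains it. For $\kappa\le\epsilon^{-2}$ this is $\Theta(\kappa^2/\epsilon^2)$, whereas K-Means with $\kappa$ centers needs only $\tilde\Theta(\kappa^{3/2}/\epsilon^2)$ points. Unbounded queries thus have a polynomial price. Up to logarithmic factors, we also determine the optimal size for every cap $\bar k\ge\kappa$ on the number of centers.

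## 1. Introduction

Nonparametric models let the data decide how many parameters to use. This makes them hard to summarize, since the summary is built before the size of the model is known. DP-Means (Kulis & Jordan, 2012) is a basic example. It adds to the K-Means objective a penalty $\lambda$ per center and leaves the number of centers free.

Bachem et al. (2015) gave the first coresets for this problem. Their main result (Theorem 3.3 there) samples $O(dk'^3\log k'/\epsilon^2)$ points in $\mathbb R^d$, where $k'$ is the size of a rough solution. It covers queries with at most $\hat k=k'(16(\log_2k'+2)+1)$ centers. For unbounded queries they prove that coresets of size $O(d^dk^*\epsilon^{-d}\log n)$ exist, where $k^*$ is the optimal number of centers.

**Related Work.** A coreset for K-Means with $\bar k$ centers preserves all DP-Means queries of size at most $\bar k$. The best bound we know of for capped queries is therefore
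$$\tilde O\big(\bar k\,\epsilon^{-2}\min\{\sqrt{\bar k},\epsilon^{-2}\}\big)\tag{1}$$
(Cohen-Addad et al., 2022a;b; Bansal et al., 2024). Huang et al. (2024) and Hu et al. (2026) showed that (1) is tight for K-Means. At $\bar k=\hat k$ it already improves the polynomial factors of Bachem et al., but it diverges as the cap is lifted. Chhaya et al. (2020) study unbounded queries with an additive error proportional to the cost of using one center, which can be arbitrarily larger than the optimum.

**Our Contributions.** We measure an instance by $\kappa=\mathrm{OPT}/\lambda$. On every instance, $\kappa\le\hat k$, and a coreset for unbounded queries needs at least $(1-\epsilon)\kappa$ points. In terms of this parameter, we:

- construct coresets for unbounded queries whose size does not depend on $n$ or $d$,
- prove a lower bound that matches up to a constant factor when $\kappa\ge\log^3(1/\epsilon)$, and that separates DP-Means polynomially from K-Means, and
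- replace (1) by the tight bound $\tilde\Theta(\kappa\epsilon^{-2}\min\{\kappa,\sqrt{\bar k},\epsilon^{-2}\})$ for every $\bar k\ge\kappa$.

## 2. Background

**DP-Means clustering.** For a weighted set $\mathcal P\subset\mathbb R^d$ and a *query*, that is, a finite non-empty $Q\subset\mathbb R^d$, let
$$\phi(\mathcal P,Q)=\sum_{p\in\mathcal P}w_p\operatorname{dist}(p,Q)^2,\qquad \operatorname{cost}_{DP}(\mathcal P,Q)=\phi(\mathcal P,Q)+\lambda|Q|.$$
The input has $n$ points of weight one. Its minimal cost is OPT, and $\kappa=\mathrm{OPT}/\lambda\ge1$.

**Coresets.** A coreset is a subset of the input with non-negative weights. Its size is the number of its points. The penalty does not depend on the data, so the error of a weighted set $\mathcal C$ on a query is
$$\Delta(Q)=\phi(\mathcal C,Q)-\phi(\mathcal P,Q).$$

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. A tilde also hides factors polylogarithmic in $1/\epsilon$ and in the leading parameter. Logarithms are natural unless a base is given.

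## 3. Coresets for DP-Means

We use the notion introduced by Bachem et al. (2015).

**Definition 3.1.** A weighted subset $\mathcal C$ of $\mathcal P$ is an *$(\epsilon,\bar k)$-coreset* if $|\Delta(Q)|\le\epsilon\operatorname{cost}_{DP}(\mathcal P,Q)$ whenever $|Q|\le\bar k$. An *$\epsilon$-coreset* is an $(\epsilon,\infty)$-coreset.

### 3.1. The optimal coreset size

Let $m^*(K,\epsilon,\bar k)$ be the least $m$ such that every instance with $\kappa\le K$, in any dimension, has an $(\epsilon,\bar k)$-coreset of size at most $m$.

**Theorem 3.2.** There is a constant $\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$ and $K\ge6$.

(a) With $\Psi=K\epsilon^{-4}\log(1+K\epsilon^2)$,
$$\Psi+K\epsilon^{-2}\log\tfrac1\epsilon\;\lesssim\;m^*(K,\epsilon,\infty)\;\lesssim\;\Psi+K\epsilon^{-2}\log^3\tfrac1\epsilon.$$
In particular, $m^*(K,\epsilon,\infty)=\Theta(\Psi)$ if $K\ge\log^3(1/\epsilon)$.

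(b) For every $K\le\bar k\le\infty$,
$$m^*(K,\epsilon,\bar k)=\tilde\Theta\big(K\epsilon^{-2}\min\{K,\sqrt{\bar k},\epsilon^{-2}\}\big).$$

The upper bounds come from the following algorithm. The lower bounds are the subject of Section 4.

### 3.2. Practical coresets using groups of bounded cost

**Step 1.** We run $D^2$-sampling (Arthur & Vassilvitskii, 2007) until the penalty reaches the quantization error. This is the DP-Means++ procedure of Bachem et al. with a lower stopping threshold. We then cut the clusters into groups of cost at most $\lambda$.

> **Algorithm 1** (Grouping)
>
> 1. Start from a uniformly random point, $A=\{a\}$. While $\phi(\mathcal P,A)>\lambda|A|$, add to $A$ a point $p$ drawn with probability proportional to $\operatorname{dist}(p,A)^2$. Run $\lceil\log_2(2/\delta)\rceil$ independent copies in lockstep and keep the first to stop.
> 2. Make each $p$ with $\operatorname{dist}(p,A)^2>\lambda$ a singleton group with *anchor* $p$.
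> 3. For each $a\in A$, scan the remaining points of its Voronoi cell and pack them into groups with anchor $a$. Open a new group whenever the sum of squared distances to $a$ would exceed $\lambda$.

**Step 2.** Let $g$ be the number of groups, and let group $G$ have $n_G$ points and anchor $a_G$. Define
$$\Gamma(g)=\min\Big\{g,\ \sqrt{\bar k},\ \frac{\log(2+g\epsilon^2)}{\epsilon^2}\Big\}+\log\frac g\epsilon\,\log^2\frac1\epsilon,\qquad\Gamma'(g)=d\log\Big(2\min\Big\{\bar k,\frac g\epsilon\Big\}\Big).$$

> **Algorithm 2** (Importance sampling)
>
> 1. Set $s=\lceil c\,\epsilon^{-2}(\min\{\Gamma(g),\Gamma'(g)\}+\log(g/\delta))\rceil$ for a large absolute constant $c$.
> 2. For $p\in G$ set $\omega_p=\|p-a_G\|^2+1/n_G$, and let $\omega_G=\sum_{p\in G}\omega_p$.
> 3. From each group draw $s$ independent points with probabilities $\omega_p/\omega_G$. Give each draw the weight $\omega_G/(s\omega_p)$, and return all draws.

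Sampling by groups goes back to Chen (2009). Within a group, the probabilities have the form used for lightweight coresets (Bachem et al., 2018).

**Step 3.** For $\bar k=\infty$, any weighted solver can be run on the output without a limit on its number of centers. By Definition 3.1, an $\alpha$-approximation on the coreset is an $\alpha\frac{1+\epsilon}{1-\epsilon}$-approximation on $\mathcal P$.

### 3.3. Analysis

**Theorem 3.3.** Let $0<\epsilon,\delta\le1/4$ and $\kappa\le\bar k\le\infty$. With probability at least $1-\delta$, Algorithms 1 and 2 return an $(\epsilon,\bar k)$-coreset of size
$$O\Big(\frac\kappa{\epsilon^2}\Big(\min\{\Gamma(\kappa),\Gamma'(\kappa)\}+\log\frac1\delta\Big)\Big)$$
in time $O(nd\kappa\log(1/\delta))$ plus the time to draw the samples.

*Proof sketch.* As in Cohen-Addad et al. (2022b), Huang et al. (2024) and Bansal et al. (2024), we subtract the cost of the anchors and apply chaining to the rest. The difference is that the number of centers now varies. A query of cost $T\lambda$ has at most $T$ centers, and its error has variance $O(T\lambda^2/s)$. If each center contributes entropy $\Gamma$, the uniform error is about $T\lambda\sqrt{\Gamma/s}$. Hence $s\approx\Gamma/\epsilon^2$ serves all $T$ at once. To bound the entropy, we describe a center by one direction, shared by all groups, and one scalar offset per group. The full proof is in Sections 6.1 and 6.2.

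The next statement relates $\kappa$ to the parameters used earlier.

**Proposition 3.4.** On every instance, (i) each $\epsilon$-coreset has at least $(1-\epsilon)\kappa$ points, (ii) $\kappa\le\hat k$, and (iii) $\kappa\lesssim9^dk^*\log(2n/k^*)$.

By (ii), our bound at $\bar k=\hat k$ never exceeds the order of the bound of Bachem et al. By (iii), unbounded queries need only $2^{O(d)}k^*\epsilon^{-2}\log n$ points, up to a factor $\log(\kappa/\epsilon)$. Their Theorem 3.5 gives $\tilde O(d^{3d+2}k^{*3}\epsilon^{-2}\log^3n)$ for capped queries.

## 4. Lower bounds

Let $K\ge6$ and $\epsilon\le\epsilon_0$. The first bound gives the separation from K-Means, even for summaries that use points outside the input.

**Theorem 4.1.** There is an instance with $\kappa\le K$ on which every non-negatively weighted set $\mathcal C\subset\mathbb R^d$ with the $\epsilon$-coreset guarantee has $\Omega(K\epsilon^{-2}\min\{K,\epsilon^{-2}\})$ points.

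*Proof sketch.* We use the idea of Huang et al. (2024) that one distant center can act on many clusters, in the product form of Hu et al. (2026). In DP-Means, moving the centers away also pays for more centers. At $1/\epsilon$ cluster radii, a query can afford $K/\epsilon^2$ of them. Each one independently tests a point in each of about $\min\{K,\epsilon^{-2}\}$ clusters.

**Theorem 4.2.** $m^*(K,\epsilon,\infty)\gtrsim K\epsilon^{-4}\log(1+K\epsilon^2)+K\epsilon^{-2}\log(1/\epsilon)$.

**Theorem 4.3.** For $\bar k\ge K$ and $L=\epsilon^{-2}\log^{-4}(1/\epsilon)$, we have $m^*(K,\epsilon,\bar k)\gtrsim KL\min\{K,\sqrt{\bar k},L\}$.

Theorem 4.2 gains its logarithms by letting the query choose which tests to run on each cluster. Theorem 4.3 adapts the construction of Hu et al. (2026) to queries with more centers than there are clusters.

## 5. Conclusion

For $\kappa\le\epsilon^{-2}$, the optimal coreset size grows from about $\kappa^{3/2}/\epsilon^2$ to $\kappa^2/\epsilon^2$ as the cap on queries grows from $\kappa$ to $\kappa^2$. Beyond that point it stays the same up to logarithms. Two gaps remain. For unbounded queries with $\kappa<\log^3(1/\epsilon)$, our bounds differ by a factor $O(\log^2(1/\epsilon))$. For general caps they agree only up to polylogarithmic factors.

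## 6. Appendix

We analyze the two algorithms, prove the lower bounds, and then deduce Theorem 3.2.

### 6.1. Analysis of the grouping

**Lemma 6.1.** Every group satisfies $\sum_{p\in G}\|p-a_G\|^2\le\lambda$. With probability at least $1-\delta/2$, we have $|A|\le42\kappa$ and $g\le126\kappa$.

*Proof.* The first claim holds by construction. By Wei (2016, Corollary 1), for $k\ge2$ the quantization error $\phi_{2k}$ after $2k$ rounds of $D^2$-sampling has expectation at most 21 times the optimal error with $k$ centers. Take $k=\max\{k^*,2\}$. A run stops after at most $\max\{2k,\lceil\phi_{2k}/\lambda\rceil\}$ rounds, so its expected length is at most
$$5k^*+21(\kappa-k^*)\le21\kappa.$$
Markov's inequality and independence of the runs give the bound on $|A|$.

Two consecutive groups of a Voronoi cell together cost more than $\lambda$, as does each singleton from line 2 with respect to $A$. Hence $g\le|A|+2\phi(\mathcal P,A)/\lambda\le3|A|$. □

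*Proof of Proposition 3.4.* For (i), take $\mathcal C$ itself as the query, which gives $\lambda|\mathcal C|\ge(1-\epsilon)\mathrm{OPT}$. For (ii), DP-Means++ stops with quantization error at most $16\lambda k'(\log_2k'+2)$, so its solution costs at most $\lambda\hat k$.

For (iii), let $A^*$ be optimal. Adding one center reduces the quantization error by at most $\lambda$. In particular, $\operatorname{dist}(p,A^*)^2\le\lambda$ for all $p$. The points with $\operatorname{dist}(p,A^*)^2\le\lambda k^*/n$ cost at most $\lambda k^*$ in total. The others lie in $O(k^*\log(2n/k^*))$ rings $r/2<\|p-a\|\le r$ around their nearest centers. A ring is covered by $9^d$ balls of radius $r/4$. Opening the center of such a ball saves at least $3/4$ of the cost of the ring's points in it. Thus a ring costs at most $\frac439^d\lambda$. □

### 6.2. Analysis of the importance sampling scheme

For $V\subset\mathbb R^m$ and a standard Gaussian vector $\xi$, let $\operatorname{gw}(V)=\mathbb E\sup_{v\in V}|\langle\xi,v\rangle|$. We use three standard facts (Boucheron et al., 2013; van der Vaart & Wellner, 1996).

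**(F1)** (Gaussian concentration.) If all vectors in $V_1,\dots,V_N$ have norm at most $r$, then $\operatorname{gw}(\bigcup_iV_i)\le\max_i\operatorname{gw}(V_i)+r\sqrt{2\log N}$.

**(F2)** (Dudley's bound.) Let all vectors in $V$ have norm $O(r)$. Suppose that for each $\eta\in[\epsilon,1]$, the set $V$ is covered by $e^{H(\eta)}$ balls of radius $O(\eta r)$, where $H\ge1$ is non-increasing. Then $\operatorname{gw}(V)\lesssim\epsilon r\sqrt m+r\int_\epsilon^1\sqrt{H(\eta)}\,d\eta$.

**(F3)** A class of $[-1,1]$-valued functions of pseudo-dimension at most $D\ge1$ has an $\eta$-cover in $L_2(\mu)$ of log-size $O(D\log(2/\eta))$, for every probability measure $\mu$ and $0<\eta\le1$.

We also need nets with a separate tolerance in each direction. The case of equal tolerances is classical (Carl & Pajor, 1988; see also Alon & Klartag, 2017). The proof is the Gaussian shift argument behind the dual Sudakov inequality.

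**Lemma 6.2.** Let $z_1,\dots,z_M\in\mathbb R^d$ and $\alpha_1,\dots,\alpha_M\in(0,1]$. There is a set $\mathcal V$ such that every $v$ in the unit ball has a $v'\in\mathcal V$ with $|\langle z_i,v-v'\rangle|\le\alpha_i\|z_i\|$ for all $i$, and
$$\log|\mathcal V|\lesssim\Big(\sum_i\alpha_i^{-2}\Big)^{1/2}.$$
If all $\alpha_i$ equal $\alpha$, there is such a set with $\log|\mathcal V|\lesssim\alpha^{-2}\log(2+M\alpha^2)$.

*Proof.* We may assume $\|z_i\|=1$. Let $\mathcal V$ be a maximal subset of the unit ball in which every two points violate one of the inequalities. For $t>0$, let $E=\{y:|\langle z_i,y\rangle|\le\alpha_i\sqrt t\text{ for all }i\}$. The sets $2\sqrt t\,v+E$ with $v\in\mathcal V$ are disjoint. Since $E$ is symmetric, each has Gaussian measure at least $e^{-2t}$ times that of $E$.

By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Therefore
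$$\log|\mathcal V|\le2t+\sum_i\psi(\alpha_i\sqrt t),\qquad\psi(y)=-\log\Pr(|\xi_1|\le y)\lesssim y^{-2}e^{-y^2/4}.$$
Take $t=(\sum_i\alpha_i^{-2})^{1/2}$ for the first claim and $t=4\alpha^{-2}\log(2+M\alpha^2)$ for the second. □

Fix the groups and rescale so that $\lambda=1$. Then $1\le\omega_G\le2$. In what follows, $G$ denotes the group of $p$, and $x_p=p-a_G$. For a query $Q$, define
$$\rho_G=\big(\lfloor n_G\operatorname{dist}(a_G,Q)^2\rfloor+1\big)^{1/2},\qquad f_Q(p)=\frac{\operatorname{dist}(p,Q)^2-\rho_G^2/n_G}{\omega_p},$$
and let $T(Q)=|Q|+\sum_G\rho_G^2$. By the triangle inequality, the numerator of $f_Q(p)$ has absolute value at most $2\|x_p\|\rho_G/\sqrt{n_G}+\|x_p\|^2+1/n_G$. Hence
$$|f_Q(p)|\le\rho_G+1\le2\rho_G.\tag{2}$$
Summing $\operatorname{dist}(a_G,Q)^2\le2\operatorname{dist}(p,Q)^2+2\|x_p\|^2$ over all points gives
$$g<T(Q)\le2\operatorname{cost}_{DP}(\mathcal P,Q)+3g.\tag{3}$$
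Let $\mathcal Q_T=\{Q:|Q|\le\bar k,\ T(Q)\le T\}$. Given the $m=gs$ draws, we view $f_Q$ as a vector in $\mathbb R^m$. Suprema over empty families are zero.

**Lemma 6.3.** Let $s\ge\epsilon^{-2}\min\{\Gamma(g),\Gamma'(g)\}$, and let $T$ be an integer with $g<T\le g/\epsilon^2$. For every outcome of the draws,
$$\operatorname{gw}(\{f_Q:Q\in\mathcal Q_T\})\lesssim\epsilon sT.$$

*Proof.* Put $k=\lfloor\min\{T,\bar k\}\rfloor$. By (2), all the vectors have norm at most $2\sqrt{sT}$. We use (F2) with $r=\sqrt{sT}$, where it reads
$$\operatorname{gw}\lesssim\epsilon sT+\sqrt{sT}\int_\epsilon^1\sqrt{H(\eta)}\,d\eta.\tag{4}$$

*Fixing the profile.* The $\rho_G^2$ are positive integers with sum at most $T$, so there are at most $2^T$ profiles $(\rho_G)_G$. By (F1), we may fix the profile at an additive cost $O(T\sqrt s)=O(\epsilon sT)$.

*The bound with $\Gamma'$.* Let $y'=\omega_py+\rho_G^2/n_G-\|p\|^2$. Then $f_Q(p)>y$ holds if and only if $\|q\|^2-2\langle p,q\rangle>y'$ for all $q\in Q$. This says that $(p,y')$ lies in an intersection of at most $k$ halfspaces of $\mathbb R^{d+1}$. Such intersections have VC dimension $O(dk\log2k)$ (Blumer et al., 1989).

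Apply (F3) to $f_Q/(2\rho_G)$, with $\mu$ proportional to $\rho_G^2$ on the draws. This gives $H(\eta)\lesssim dk\log(2k)\log(2/\eta)$. Since $k\le\min\{\bar k,g/\epsilon^2\}$, the right side of (4) is $O(\epsilon sT+T\sqrt{s\Gamma'(g)})$. The lemma follows if $s\ge\epsilon^{-2}\Gamma'(g)$. From now on, assume $s\ge\epsilon^{-2}\Gamma(g)$.

*Fixing the location and scale of each center.* For a draw $p$, let $\ell_p=\rho_G/\sqrt{n_G}+2\|x_p\|$. By Cauchy–Schwarz,
$$\ell_p^2\le5\rho_G^2\omega_p\quad\text{and hence}\quad2\ell_p\|x_p\|\le5\rho_G\omega_p.\tag{5}$$
A center nearest to $p$ is within distance $\operatorname{dist}(a_G,Q)+2\|x_p\|\le\ell_p$ of $a_G$.

List the centers that are nearest to some draw as $q_1,\dots,q_k$, with repetitions if needed. Let $c_j$ be an anchor nearest to $q_j$. Let $r_j$ be the smallest of the numbers $\ell_p$ that is at least $\|q_j-c_j\|$. Then $q_j=c_j+r_jv_j$ with $\|v_j\|\le1$. There are at most $(gm)^k$ lists $(c_j,r_j)_j$. By (F1), we may fix this list at an additive cost $O(T\sqrt{s\log m})$.

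The set
$$J_p=\{j:r_j\le\ell_p,\ \|c_j-a_G\|\le2\ell_p\}$$
is now fixed, and it contains the index of every center nearest to $p$. For vectors $v=(v_j)$ and *arbitrary* real offsets $b=(b_{Gj})$, define $F_{v,b}(p)$ as the truncation to $[-2\rho_G,2\rho_G]$ of
$$\frac1{\omega_p}\min_{j\in J_p}\Big(\|x_p\|^2-2\langle x_p,c_j-a_G\rangle-\frac{\rho_G^2}{n_G}+b_{Gj}-2r_j\langle x_p,v_j\rangle\Big).$$
By (2), we have $f_Q=F_{v,b}$ for
$$b_{Gj}=\|q_j-a_G\|^2=\|c_j-a_G\|^2+2r_j\langle v_j,c_j-a_G\rangle+r_j^2\|v_j\|^2.\tag{6}$$
We discretize $v$ and $b$ separately.

*Directions.* Apply Lemma 6.2 to the $m$ vectors $x_p$ with tolerance $\eta$. This replaces $v$ by an element $v'$ of a set of log-size $O(k\eta^{-2}\log m)$. By (5), $|F_{v,b}(p)-F_{v',b}(p)|\le5\eta\rho_G$ for every $b$. The Euclidean error is thus at most $5\eta\sqrt{sT}$.

We now treat the offsets in three ways, one for each term in the minimum that defines $\Gamma$.

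*Offsets, first bound.* Fix $v'$ and $G$. The event $F_{v',b}(p)>y$ has the form "$b_{Gj}>\theta_j(p,y)$ for all $j\le k$", with thresholds in $[-\infty,\infty]$. Among any $k+1$ threshold vectors, one is at most the coordinatewise maximum of the others. Its event is then implied by theirs, so the pseudo-dimension is at most $k$.

By (F3), the offsets of one group can be covered to root mean square error $2\eta\rho_G$ with log-size $O(k\log(2/\eta))$. Taking the product over the groups, the offsets add $O(Tg\log(2/\eta))$ to $H(\eta)$.

*Offsets, second bound.* Let $\alpha_G\in(0,1]$ be tolerances. For each $j$, apply Lemma 6.2 to the $g$ vectors $c_j-a_G$ and use the resulting net to round the middle term of (6). In the last term, round $\|v_j\|^2$ down to a multiple of $\min_G\alpha_G$. For $j\in J_p$, the offset changes by at most $5\alpha_G\ell_p^2$. By (5), the rounded offsets $b'$ satisfy
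$$|F_{u,b}(p)-F_{u,b'}(p)|\le25\alpha_G\rho_G^2\quad\text{for every }u.\tag{7}$$
Choose $\alpha_G=\eta/\rho_G$. The error is then at most $25\eta\rho_G$, and $\sum_G\alpha_G^{-2}\le T/\eta^2$. So the offsets add $O(k\sqrt T/\eta)$ to $H(\eta)$. As $k\le\sqrt{T\bar k}$, this is $O(T\sqrt{\bar k}/\eta)$.

*Offsets, third bound.* Choose $\alpha_G=\epsilon$ instead, and round once before chaining. By (7), replacing each $f_Q$ by $F_{v,b'}$ changes the Gaussian width by at most $25\epsilon s\sum_G\rho_G^2\le25\epsilon sT$. The new vectors still have norm at most $2\sqrt{sT}$, by the truncation. For them, the offsets add $O(T\epsilon^{-2}\log(2+g\epsilon^2))$ to $H(\eta)$.

*Conclusion.* Insert the best of the three bounds into (4). Both $\sqrt{\log(2/\eta)}$ and $\eta^{-1/2}$ are integrable on $(0,1]$, while the directions contribute $\int_\epsilon^1d\eta/\eta$. The width is therefore at most a constant times
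$$\epsilon sT+T\sqrt s\,\Big(\min\Big\{g,\sqrt{\bar k},\frac{\log(2+g\epsilon^2)}{\epsilon^2}\Big\}+\log(gs)\log^2\frac1\epsilon\Big)^{1/2}.$$
The minimum is at most $\epsilon^2s$. Also $s\ge s_0:=\epsilon^{-2}\log(g/\epsilon)\log^2(1/\epsilon)>e$, and so
$$\frac{\log(gs)}s\le\frac{\log(gs_0)}{s_0}\lesssim\frac{\epsilon^2}{\log^2(1/\epsilon)}.$$
The whole expression is thus $O(\epsilon sT)$. □

*Proof of Theorem 3.3.* Condition on the event of Lemma 6.1. It gives the running time. It also gives the size, because $\bar k\ge\kappa$ implies $\log g\lesssim\min\{\Gamma(\kappa),\Gamma'(\kappa)\}$. For large $c$ we have $s\ge32\epsilon^{-2}\log(8g/\delta)$.

Let $p_{G,1},\dots,p_{G,s}$ be the draws from $G$, and let $W_G$ be their total weight. By the definition of $f_Q$,
$$\Delta(Q)=\sum_G\Big(\frac{W_G}{n_G}-1\Big)\rho_G^2+Z(Q),\qquad Z(Q)=\sum_G\frac{\omega_G}s\sum_{i=1}^s\big(f_Q(p_{G,i})-\mathbb Ef_Q(p_{G,i})\big).$$
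The weight $W_G$ is an average of $s$ independent variables in $[0,2n_G]$ with mean $n_G$. By Hoeffding's inequality, $|W_G/n_G-1|\le\epsilon$ for all $G$, except with probability $2ge^{-s\epsilon^2/2}\le\delta/4$.

For $T=2^jg$ with $j\ge1$, let $Z_T=\sup_{Q\in\mathcal Q_T}|Z(Q)|$. If $T\le g/\epsilon^2$, then Gaussian symmetrization, the contraction principle with $\omega_G\le2$, and Lemma 6.3 give $\mathbb EZ_T\lesssim\epsilon T$. If $T>g/\epsilon^2$, then (2) gives, for every $Q\in\mathcal Q_T$,
$$|Z(Q)|\le8\sum_G\rho_G\le8\sqrt{gT}\le8\epsilon T.$$
Changing one draw changes $Z_T$ by at most $8\sqrt T/s$. The bounded differences inequality yields
$$\Pr(Z_T>\mathbb EZ_T+\epsilon T)\le\exp\Big(-\frac{\epsilon^2sT}{32g}\Big)\le(\delta/8)^{2^j}.$$
These probabilities sum to at most $\delta/4$.

Outside all failure events, take any $Q$ with $|Q|\le\bar k$ and the least $T=2^jg\ge T(Q)$. By (3) and $g\le126\kappa$,
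$$|\Delta(Q)|\lesssim\epsilon T(Q)\lesssim\epsilon\operatorname{cost}_{DP}(\mathcal P,Q).$$
To remove the implied constant, run the argument with $\epsilon$ divided by it. This changes the required $s$ by a constant factor, which is absorbed in $c$. □

### 6.3. Proofs of the lower bounds

Following Hu et al. (2026), each proof compares two queries. If both are admissible and cost at most $U$ on $\mathcal P$, the coreset guarantee implies
$$|\Delta(Q)-\Delta(Q')|\le2\epsilon U.\tag{8}$$
A single center tending to infinity also shows that the total weight of $\mathcal C$ lies in $[(1-\epsilon)n,(1+\epsilon)n]$. Throughout, the vectors $e_0,e_1,\dots,e'_1,e'_2,\dots$ are orthonormal, and $e_0$ is used only to adjust the norms of centers.

The first two proofs share a setup. Let $R=\lfloor1/(70\epsilon)\rfloor$ and $\lambda=2n/K$. Every data point is at distance one from one of at most $K/2$ anchors $Re_i$, so $\kappa\le K$. The two queries have at most $KR^2$ centers, each at squared distance at most $4R^2$ from every data point. Thus $U=6R^2n$ is valid, and (8) gives
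$$|\Delta(Q)-\Delta(Q')|\le\tfrac6{35}Rn.\tag{9}$$

*Proof of Theorem 4.1.* Let $h=\lfloor\min\{K/2,R^2/256\}\rfloor$ and $k=\lfloor KR^2\rfloor$. Set
$$\mathcal P=\{Re_i+e'_j:i\in[h],\ j\in[k]\}.$$
Then $n=hk\gtrsim K\epsilon^{-2}\min\{K,\epsilon^{-2}\}$. Suppose that $|\mathcal C|\le n/2$.

Write each $z\in\mathcal C$ as $Re_{i(z)}+x_z$, where $Re_{i(z)}$ is its nearest anchor. The query consisting of all anchors shows that $\sum_zw_z\|x_z\|^2\le n+2\epsilon n\le2n$. The total weight is at most $2n$, so Cauchy–Schwarz gives $\sum_zw_z\|x_z\|\le2n$. Let $j(z)$ maximize $\langle x_z,e'_j\rangle$, and *mark* the pair $(i(z),j(z))$.

For $\sigma\in\{0,1\}^{h\times k}$, let $Q_\sigma$ consist of the centers
$$q_j=Re'_j+y_j,\qquad y_j=\sum_i\sigma_{ij}e_i+\Big(h-\sum_i\sigma_{ij}\Big)^{1/2}e_0.$$
All of them have squared norm $R^2+h$, so a nearest center is one with the largest inner product. For the data point $Re_i+e'_j$, the largest inner product is $R+R\sigma_{ij}$.

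Compare the all-ones matrix with the indicator of the marked pairs. At least $n/2$ pairs are unmarked, so the two values of $\phi(\mathcal P,Q_\sigma)$ differ by at least $Rn$.

For $z\in\mathcal C$ we have $\langle z,q_j\rangle=R\sigma_{i(z)j}+R\langle x_z,e'_j\rangle+\langle x_z,y_j\rangle$. Under both matrices $\sigma_{i(z)j(z)}=1$, so the maximum over $j$ is within $\sqrt h\|x_z\|$ of $R+R\langle x_z,e'_{j(z)}\rangle$. The two values of $\phi(\mathcal C,Q_\sigma)$ therefore differ by at most
$$4\sqrt h\sum_zw_z\|x_z\|\le8\sqrt h\,n\le Rn/2.$$
The two errors differ by at least $Rn/2$, which contradicts (9). □

Theorem 4.2 needs an auxiliary set system. That unions of $N$ simple sets can shatter order $N\log N$ points is known from Eisenstat & Angluin (2007) and, for halfspaces, Csikós et al. (2019). Our application also needs a constant margin and a small pool of sets. We obtain both from norm-trace curves (Geil, 2003).

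**Lemma 6.4.** Let $\theta=8^{-1/2}$. There is a constant $c_1$ such that for every integer $\ell\ge6$ there are families $X,Y$ of unit vectors and an integer $N$ dividing $|Y|$ with the following properties.

1. $|Y|\le2^{c_1\ell}$ and $|X|\ge N\ell/16$.
2. For $x\in X$ and $y\in Y$, either $\langle x,y\rangle=\theta$, in which case we say $y$ *covers* $x$, or $0\le\langle x,y\rangle\le\theta/2$.
3. Every subset of $X$ is exactly the set of points covered by some $N$ or fewer elements of $Y$.

*Proof.* Let $r=8^a$, $\nu=(r-1)/7$ and $b=r^{\nu(\nu+1)/2}$, where $a\ge2$ is minimal with $b\ge2^\ell$. Increasing $a$ by one multiplies $\log b$ by a bounded factor, so $\log b=O(\ell)$. Also $\ell\le\log_2b\le r^2(r-1)$.

*Curves.* Let $\operatorname{Tr}(t)=t+t^8+\dots+t^{r/8}$. The polynomial $t_2^\nu+\operatorname{Tr}(t_1)\in\mathbb F_r[t_1,t_2]$ has degree $\nu$. It is irreducible by Eisenstein's criterion at $t_1$. It has $r^2/8$ zeros in $\mathbb F_r^2$, because $t_2^\nu\in\mathbb F_8$ and the trace takes each value of $\mathbb F_8$ exactly $r/8$ times. By an affine change of variables, these three properties also hold for
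$$(t_2+\alpha+\gamma t_1)^\nu+\operatorname{Tr}(\beta t_1),\qquad\alpha,\beta,\gamma\in\mathbb F_r,\ \beta\ne0.$$
These polynomials are monic in $t_2$. They are distinct, since $\nu$ is odd and so the coefficient of $t_2^{\nu-1}$ determines $\alpha$ and $\gamma$, after which the remainder determines $\beta$. Choose $\ell$ of them, $\pi_1,\dots,\pi_\ell$. They are pairwise coprime.

*Vectors.* Let $Y$ be the space of polynomials of total degree below $2\nu$. Then $|Y|=r^{\nu(2\nu+1)}\le b^4$. The multiples of $\pi_i$ in $Y$ form a subspace of size $b$. Write $2N=|Y|/b$ for its number of cosets. Let $X_0$ be the set of all pairs of an index $i$ and such a coset, so that $|X_0|=2N\ell$.

Represent $y\in Y$ by the normalized indicator vector of its graph in $\mathbb F_r^3$. Represent $x=(i,[y'])$ by the normalized indicator of the graph of $y'$ over the zeros of $\pi_i$. If $\pi_i$ divides $y-y'$, then $\langle x,y\rangle=\theta$. Otherwise, by Bézout's theorem, $y$ and $y'$ agree on at most $2\nu^2\le r^2/16$ of these zeros, so $\langle x,y\rangle\le\theta/2$.

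Each $y$ covers $\ell$ points of $X_0$, and each point is covered by a $1/(2N)$ fraction of $Y$. Distinct $y,y'$ cover at most one common point, since a product $\pi_i\pi_j$ has degree too large to divide $y-y'$.

*Shattering.* Draw $y_1,\dots,y_N$ independently and uniformly from $Y$, and let $W$ be the set of points they cover. Call $y$ *inside* $W$ if all its points lie in $W$. Such a $y$ was either drawn, or has its $\ell$ points covered by $\ell$ different draws. Hence
$$\Pr(y\text{ is inside }W)\le N/|Y|+N^\ell(2N)^{-\ell}\le2^{1-\ell}.$$
With probability at least $1/2$, at most a $2^{2-\ell}$ fraction of $Y$ is inside $W$. Any fixed set with this property occurs with probability at most $2^{(2-\ell)N}$, because all draws must be inside it. So $W$ takes at least $2^{(\ell-2)N-1}\ge2^{|X_0|/4}$ values.

By the Sauer–Shelah lemma, a family of VC dimension at most $|X_0|/32$ has at most $(32e)^{|X_0|/32}<2^{|X_0|/4}$ members. Thus the sets $W$ shatter some $X\subset X_0$ with $|X|\ge|X_0|/32=N\ell/16$. □

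*Proof of Theorem 4.2.* Take $J$ copies of the system in Lemma 6.4, orthogonal to each other and to all $e_i$. Let $X^*$ and $Y^*$ be their unions. For integers $H\le K/2$ and $h\le R^2$, set
$$\mathcal P=\{Re_i+x:i\in[H],\ x\in X^*\},\qquad n\ge HJN\ell/16.$$
For $y\in Y^*$ and $I\subset[H]$ with $|I|\le h$, define
$$q(y,I)=Ry+\sum_{i\in I}e_i+(R^2-|I|)^{1/2}e_0.$$
This center has squared norm $2R^2$. Its inner product with $Re_i+x$ is $R(1+\theta)$ if $i\in I$ and $y$ covers $x$. Otherwise the inner product lies in $[0,R(1+\theta/2)]$.

Given a non-empty $S\subset\mathcal P$, choose for each $i$ a set $Y_i\subset Y^*$ of size at most $JN$ that covers exactly $\{x:Re_i+x\in S\}$. For each $y$, split $\{i:y\in Y_i\}$ into as few sets $I$ of size at most $h$ as possible, and open the centers $q(y,I)$. The resulting query satisfies
$$|Q_S|\le\min\{HJN,\ J|Y|+HJN/h\}.\tag{10}$$
The points of $S$ are at squared distance exactly $D=3R^2+1-2R(1+\theta)$ from $Q_S$. All other data points are at squared distance at least $D+\theta R$.

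Suppose that the right side of (10) is at most $KR^2$, and that a coreset has $|\mathcal C|\le n/2$. The queries $Q_{\mathcal C}$ and $Q_{\mathcal P}$ have the same quantization error on $\mathcal C$. On $\mathcal P$, their quantization errors differ by at least $\theta Rn/2>\frac6{35}Rn$. This contradicts (9), so every coreset has more than $n/2$ points. We apply this with two choices of parameters.

First, take $H=h=1$, $\ell=\lfloor c_1^{-1}\log_2(KR^2)\rfloor$ and $J=\lfloor KR^2/N\rfloor\ge1$. For small $\epsilon_0$ we have $\ell\ge6$. Then $n\ge KR^2\ell/32\gtrsim K\epsilon^{-2}\log(1/\epsilon)$.

Second, take $\ell=\lfloor c_1^{-1}\log_2(K/(2R^2))\rfloor$. If $\ell<6$, then $K\lesssim\epsilon^{-2}$, and Theorem 4.1 already gives $m^*\gtrsim K^2\epsilon^{-2}\ge K\epsilon^{-4}\log(1+K\epsilon^2)$. If $\ell\ge6$, then $|Y|\le K/(2R^2)$, and we take
$$h=R^2,\qquad H=R^2|Y|/N\le K/2,\qquad J=\lfloor KR^2/(2|Y|)\rfloor\ge1.$$
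Now (10) is at most $2J|Y|\le KR^2$, and $n\ge KR^4\ell/64\gtrsim K\epsilon^{-4}\log(1+K\epsilon^2)$. □

*Proof of Theorem 4.3.* The far-apart copies used here are due to Huang et al. (2024). The blocks with four-wise independent signs are due to Hu et al. (2026).

Let $\beta=\lceil6\log_2(1/\epsilon)\rceil+1$ and $L_0=(133\epsilon\beta^2)^{-2}$. Then $L_0=\Theta(L)$, and $L_0\ge1$ for small $\epsilon_0$. Set
$$h=\lfloor\min\{K/6,\sqrt{\bar k}/2,L_0\}\rfloor,\qquad B=\lfloor L_0/h\rfloor,\qquad M=\lfloor K/(6h)\rfloor.$$
Since $2^\beta>B^3$, we can greedily choose $z_1,\dots,z_B\in\{0,1\}^\beta$ so that any four or fewer are linearly independent over $\mathbb F_2$. For uniform $u\in\{0,1\}^\beta$, the signs $(-1)^{\langle z_b,u\rangle}$ are then unbiased and four-wise independent.

For $\mu\in\mathbb R^B$, the sum $\sum_b\mu_b(-1)^{\langle z_b,u\rangle}$ has second moment $\|\mu\|^2$ and fourth moment at most $3\|\mu\|^4$. By Hölder's inequality, its mean absolute value is at least $\|\mu\|/\sqrt3$. On $\{0,\dots,\beta\}$, the function $(-1)^y$ is a combination of the indicators $\mathbf 1[y\ge t]$ whose coefficients have absolute sum $2\beta+1\le3\beta$. By averaging, for any $\mu_1,\dots,\mu_h\in\mathbb R^B$ there are $u$ and $t\in\{0,\dots,\beta\}$ with
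$$\sum_i\Big|\sum_b\mu_{ib}\mathbf 1[\langle z_b,u\rangle\ge t]\Big|\ge\frac1{6\beta}\sum_i\|\mu_i\|.\tag{11}$$

*The instance.* Take $M$ sufficiently distant translates of the $n_1=h^3B$ points
$$p_{ijb}=\sqrt h\,e_i+e'_j+z_b^{(j)}/\sqrt\beta,\qquad i\in[h],\ j\in[h^2],\ b\in[B].$$
The superscript places a vector in a block of $\beta$ new coordinates reserved for $j$. Let $\lambda=h^2B$. Opening the anchors $\sqrt h\,e_i$ of all copies shows that $\kappa\le3Mh\le K$. Also $n=Mh^3B\gtrsim KhL_0$, so it suffices to rule out $|\mathcal C|\le n/2$.

*The queries.* Call the $M'=\lceil M/h\rceil$ copies with the fewest coreset points *active*. Together they omit at least $M'n_1/2$ points. In the other copies, open the anchors.

In an active copy, let $\mu_{ijb}$ be the coreset weight of $p_{ijb}$ minus one, so that $\mu_{ijb}=-1$ for omitted points. For each $j$, choose $(u_j,t_j)$ by (11), and put $\chi_{ij}=\sum_b\mu_{ijb}\mathbf 1[\langle z_b,u_j\rangle\ge t_j]$. Given bits $\sigma_{ij}$, open for each $j$ the two centers
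$$\sqrt h\,e'_j\qquad\text{and}\qquad\sqrt h\,e'_j+\sqrt{h/\beta}\;u_j^{(j)}+\frac1\beta\sum_i\sigma_{ij}e_i,$$
padded along $e_0$ to squared norms $3h$ and $3h+2\sqrt h\,t_j/\beta$ respectively. Centers with an index other than $j$ are no closer to $p_{ijb}$ than the first center with index $j$. Hence
$$\operatorname{dist}(p_{ijb},Q)^2=\|p_{ijb}\|^2+3h-2\sqrt h-\frac{2\sqrt h}\beta\max\{0,\ \langle z_b,u_j\rangle+\sigma_{ij}-t_j\}\le6h.$$
The query has at most $2M'h^2+Mh\le3Mh+2h^2\le\bar k$ centers. Since $M\le hM'$ and $\lambda h=n_1$, its cost is at most
$$6hM'n_1+2Mn_1+\lambda(2M'h^2+Mh)\le11hM'n_1.$$

*The comparison.* Raising $\sigma_{ij}$ from 0 to 1 lowers $\Delta(Q)$ by $2\sqrt h\,\chi_{ij}/\beta$. Compare $\sigma_{ij}=\mathbf 1[\chi_{ij}>0]$ with its complement. The norm of $(\mu_{ijb})_b$ is at least its number of omitted points divided by $\sqrt B$. Summing (11) over $j$ and over the active copies, the two errors differ by at least
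$$\frac{2\sqrt h}\beta\cdot\frac1{6\beta}\cdot\frac{M'n_1}{2\sqrt B}.$$
By (8), this is at most $22\epsilon hM'n_1$. It follows that $1\le132\epsilon\beta^2\sqrt{hB}\le132/133$, a contradiction. □

### 6.4. Proof of Theorem 3.2

The lower bounds are Theorems 4.2 and 4.3. The upper bound in (b) follows from Theorem 3.3, since $\Gamma$ is increasing. For (a), note that
$$\min\{K,\epsilon^{-2}\log(2+K\epsilon^2)\}\lesssim\epsilon^{-2}\log(1+K\epsilon^2),\qquad\log\frac K\epsilon\le\log(1+K\epsilon^2)+3\log\frac1\epsilon.$$
Together with $\log^2(1/\epsilon)\le\epsilon^{-2}$, these give $\Gamma(K)\lesssim\epsilon^{-2}\log(1+K\epsilon^2)+\log^3(1/\epsilon)$. Theorem 3.3 now yields the upper bound. Finally, $\Psi\gtrsim K\epsilon^{-2}\min\{K,\epsilon^{-2}\}$, so $\Psi$ absorbs the term $K\epsilon^{-2}\log^3(1/\epsilon)$ whenever $K\ge\log^3(1/\epsilon)$. □
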